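# Subsets Are Not Free to Count: Sharp Lower Bounds on Publishing Itemset Supports under Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—PrivSuper finds maximal frequent itemsets under differential privacy and reports their subsets at no further cost. When the answer has a favorable shape, about $\log k$ private decisions therefore identify $k$ itemsets. The supports of these itemsets must still be published, and we ask whether any shape of the answer makes this step cheap as well.**

We prove that none does. Let $\varepsilon\le1$ and $\delta\le\varepsilon/k$. For *every* downward-closed family of $k$ itemsets, there is a distribution over databases of $O(k^2/\varepsilon^2)$ transactions on which any $(\varepsilon,\delta)$-private algorithm errs by at least $k^{0.1887\ldots-o(1)}/\varepsilon$ on all but a vanishing expected fraction of the supports. For root-mean-square and maximum error, the exponents are $0.1942\ldots$ and $0.2075\ldots$. All three are optimal: a purely private mechanism attains them on the subsets of one itemset, where PrivSuper's exponents are $0.25$, $0.29\ldots$ and $0.5$. For the geometric mean of the errors, we further determine the smallest possible exponent at every fixed ratio between mean itemset length and $\log k$. It is attained by the family of all sufficiently short itemsets over a small set of items.

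## I. INTRODUCTION

A private frequent itemset miner has two jobs: naming the frequent itemsets and publishing their supports. *PrivSuper*, due to Wang et al. [1], handles the first by searching for maximal frequent itemsets (MFIs). If the answer consists of the $k=2^m$ subsets of one MFI, the search is charged at most $m$ times. For the second job, PrivSuper refines the noisy tables of *PrivBasis* [4], whose error on the same answer is polynomial in $k$. The experiments in [1] show a similar asymmetry: the F-score often improves considerably over PrivBasis, while the support errors are frequently comparable.

One might hope that a better mechanism would carry the superset-first saving over to supports, at least for some answers. The supports of nested itemsets are strongly related, and such relations can help greatly. For example, the supports of a chain $S_1\subset\cdots\subset S_k$ are prefix sums, and can be published with error polylogarithmic in $k$ [3]. A worst-case lower bound cannot settle the question, since it exhibits only one hard answer. We need a bound that holds for all answers.

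This paper proves such a bound and shows that it is sharp. Consider a downward-closed family of $k$ itemsets with mean length $\mu$, and choose $\lambda^*$ so that $k\approx\binom{\lambda^*}{\mu}$. Informally, Theorem 1 says that for $\varepsilon\le1$ the geometric mean of the errors is at least about

$$\frac{2^{-\mu}}{\varepsilon}\sqrt{\binom{\lambda^*+\mu}{\mu}}.$$

Theorem 3 gives a purely private mechanism that achieves this expression with the actual number $\lambda$ of items in place of $\lambda^*$, up to a factor polynomial in $\lambda$. Hence, when $\mu=\Theta(\log k)$, the family of all short itemsets is the easiest one to count, up to a factor $k^{o(1)}$. Theorem 2 gives the sharp exponents in terms of $k$ alone:

$$\kappa_0=\tfrac34\log_23-1,\qquad \kappa_2=\log_2\varphi-\tfrac12,\qquad \kappa_\infty=\log_2\tfrac{2}{\sqrt3},$$

for typical, root-mean-square and maximum error, respectively. Here $\varphi$ is the golden ratio.

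The main tool is an orthonormal system built along the search tree of the family. At each node, we rotate the Fourier basis of one item by an angle that depends on how the family branches there. This reduces a question about arbitrary families to an inequality in two real variables.

Section II gives definitions and reviews earlier work. Section III develops the framework, and Section IV derives the lower bounds. Section V presents the matching mechanism. Section VI measures how far PrivSuper is from the optimum, and Section VII concludes.

## II. BACKGROUND

Section II-A recalls differential privacy. Section II-B defines the problem and discusses known results.

### A. Differential Privacy

A database is a multiset of transactions, each of which is a set of items. Two databases are neighbors if one results from the other by inserting a transaction.

*Definition 1: (Differential Privacy [2], [3]).* An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$. If $\delta=0$, it is $\varepsilon$-private, or *purely* private.

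Budgets add under sequential composition. Besides the Laplace mechanism (LM) [2], we use the *$K$-norm mechanism* [7]. Let $K\subset\mathbb R^n$ be a symmetric convex body containing every change that one transaction can cause in a vector of queries. Adding the noise $gu$ is then $\varepsilon$-private, where $u$ is uniform in $K$ and $g$ is an independent Gamma variable of shape $n+1$ and scale $1/\varepsilon$.

### B. Publishing Supports under Differential Privacy

The support $\theta_S$ of an itemset $S$ is the number of transactions that contain it. Throughout, $C$ is a downward-closed family of $k\ge2$ itemsets over the items $1,\dots,\lambda$. Both PrivSuper's candidate set and the true top itemsets, with ties resolved in favor of subsets, are of this form. We count $\emptyset$ as a member; publishing its support takes one more call to LM.

**Objectives.** A *publisher* knows $C$ and outputs an estimate $\hat\theta_S$ for each $S\in C$. It may be biased, data-dependent and computationally unbounded. Given a distribution over databases, we measure its error on $S$ by

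$$\sigma_S=1+\mathbb E\,|\hat\theta_S-\theta_S|.$$

We study the geometric mean $\mathrm{GM}(\sigma)$, the root mean square $\mathrm{RMS}(\sigma)$ and the maximum of $\sigma_S$ over $C$. A lower bound on the geometric mean also bounds the arithmetic mean. The average relative error used in [1] has denominators between $0.005|D|$ and $|D|$, so it equals the mean absolute error divided by $|D|$, up to a constant factor.

Lower bounds for publishers also constrain complete miners. Indeed, adding many public copies of each maximal member of $C$ makes $C$ the true answer by an arbitrarily wide margin. Subtracting these copies from the miner's estimates, and guessing for unreported itemsets, yields a publisher.

**Earlier solutions.** PrivBasis [4] and PrivSuper [1] cover $C$ by tables, perturb each cell with LM, and add up cells. Barak et al. [5] perturb Fourier coefficients instead. For $n$ counting queries over $\lambda$ binary attributes, root-mean-square error $O(\sqrt{n\lambda}/\varepsilon)$ is achievable with pure privacy [15]. Our upper bound combines the last two ideas, and its role is to certify that the lower bounds are sharp.

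**State of the art.** Kasiviswanathan et al. [6] prove lower bounds for the complete family of marginals of a fixed order. For general linear queries, the optimal error is characterized, up to logarithmic factors, by volumes and factorization norms of the query matrix [7]–[10]. These quantities must still be evaluated for the family at hand.

The closest such evaluation is by Matoušek, Nikolov and Talwar [12], who obtain the factorization norm $(2/\sqrt3)^m$ for subcubes of the $m$-cube by tensorization. With [9], this already gives the exponent $\kappa_\infty$ for a single MFI. Tensorization does not apply to an arbitrary downward-closed family. Xiao et al. [13] and Lebeda, Nikolov and Tang [14] find the optimal Gaussian noise for arbitrary collections of marginal tables. Their workloads contain all $2^{|S|}$ cells of each table, whereas a support is a single cell. To our knowledge, no sharp lower bound valid for every downward-closed family was known.

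**Related techniques.** Lemma 1 below is a Hammersley–Chapman–Robbins argument, of the kind applied to unbiased mechanisms by Nikolov and Tang [11]. Averaging over databases to remove data dependence goes back to Bhaskara et al. [8]. Reducing a statement about set families to an inequality for one coordinate is a standard method; see, e.g., Kane and Tao [16]. The new ingredients are the adaptive basis of Section III-B and the inequalities of Section IV.

## III. LOWER BOUND FRAMEWORK

Section III-A shows that any orthonormal system correlated with the itemsets yields a lower bound. Section III-B constructs such systems. We assume from now on that

$$0<\varepsilon\le1,\qquad 0\le\delta\le\varepsilon/k.$$

TABLE I: Notation

| Notation | Meaning |
|---|---|
| $C,\ k$ | a downward-closed family and its size |
| $\lambda,\ m,\ \mu$ | its number of items, maximum length and mean length |
| $I_S(t)$ | $1$ if $S\subseteq t$, and $0$ otherwise |
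| $P_q$ | law of a transaction containing each item independently with probability $q$ |
| $H(p)$ | $-p\ln p-(1-p)\ln(1-p)$ |
| $G(p)$ | $(1+p)\ln(1+p)-p\ln(4p)$ |

### A. From Privacy to Weights

*Definition 2: (Feasible Weights).* Let $0<q<1$. Nonnegative weights $(w_S)_{S\in C}$ are *$q$-feasible* if there are orthonormal functions $e_S\in L^2(P_q)$, one for each $S$ with $w_S>0$, such that $w_S=\langle e_S,I_S\rangle$.

The hard databases depend only on $C$, $q$ and $\varepsilon$. The Gram matrix of the functions $I_S$ under $P_q$ is an average of the matrices $(I_S(t)I_{S'}(t))_{S,S'\in C}$. These are symmetric and have a constant $(\emptyset,\emptyset)$ entry. By Carathéodory's theorem, some distribution $Q$ on a set $T$ of at most $k^2$ transactions gives the same Gram matrix.

For each $t\in T$, independently include $h_t$ copies of $t$, where

$$\Pr[h_t=i]=(1-e^{-\varepsilon^2})e^{-\varepsilon^2i},\qquad i=0,1,\dots$$

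The expected database size is at most $k^2/\varepsilon^2$. Let $\mathcal D_q$ be this distribution conditioned on size at most $2k^2/\varepsilon^2$, an event of probability at least $1/2$.

*Lemma 1 (Weight Inequality):* Consider an $(\varepsilon,\delta)$-private publisher, $q$-feasible weights $w$, and tolerances $\alpha_S\ge1$. Let $\pi_S=\Pr[|\hat\theta_S-\theta_S|\le\alpha_S]$ under $\mathcal D_q$. Then

$$\sum_{S\in C}\Big(\frac{w_S\pi_S}{\alpha_S}\Big)^2\le(48\varepsilon)^2. \tag{1}$$

In particular, under $\mathcal D_q$,

$$\sum_{S\in C}\frac{w_S^2}{\sigma_S^2}\le(200\varepsilon)^2. \tag{2}$$

*Proof:* Set $e_S=0$ when $w_S=0$. The spans of $\{I_S\}$ in $L^2(P_q)$ and $L^2(Q)$ are isometric. Project $e_S$ onto the first span, and let $\tilde e_S$ be the image in the second. For every $x\in\mathbb R^C$,

$$\langle\tilde e_S,I_S\rangle_Q=w_S,\qquad \Big\|\sum_Sx_S\tilde e_S\Big\|_Q\le\|x\|_2. \tag{3}$$

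Draw $h$ without conditioning, and run the publisher on it. Let $\nu$ be the law of $(h,\hat\theta)$. Let $\nu_t$ be the law of the same pair after $h_t$ is increased by one and $\hat\theta$ is left unchanged. We identify these laws with densities relative to a common measure.

On $\{h_t=0\}$ we have $\nu_t=0$. On $\{h_t\ge1\}$, the probabilities of $h$ under $\nu_t$ and $\nu$ have ratio $e^{\varepsilon^2}$, and the conditional laws of $\hat\theta$ come from neighboring databases. On this set, therefore,

$$g_t=(\nu_t-e^{2\varepsilon}\nu)_++(\nu-e^{2\varepsilon}\nu_t)_+$$

has integral at most $(e^{\varepsilon^2}+1)\delta\le4\delta$. Put $g_t=0$ elsewhere. Since $e^{2\varepsilon}-1\le7\varepsilon$,

$$|\nu-\nu_t|\le\big(7\varepsilon+\mathbf 1[h_t=0]\big)\nu+g_t.$$

Take the $L^2(Q)$ norm in $t$ and integrate. We have $\Pr[h_t=0]\le\varepsilon^2$ and $\sum_t\sqrt{Q(t)}\le k$, so Jensen's inequality gives

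$$\int\|\nu-\nu_\bullet\|_Q\le7\varepsilon+\varepsilon+4k\delta\le12\varepsilon. \tag{4}$$

Next, let $f_S(z)$ be $z/(2\alpha_S)$ clipped to $[-1,1]$. Put $z_S=\hat\theta_S-\theta_S(h)$ and $F_S(h,\hat\theta)=f_S(z_S)$. Increasing $h_t$ lowers $z_S$ by $I_S(t)$. Hence

$$\int F_S\,(\nu-\nu_t)=I_S(t)\Delta_S,\qquad\text{where }\ \Delta_S=\mathbb E[f_S(z_S)-f_S(z_S-1)].$$

The difference inside the expectation is nonnegative, and equals $1/(2\alpha_S)$ when $|z_S|\le\alpha_S$. The latter event has unconditional probability at least $\pi_S/2$, so $\Delta_S\ge\pi_S/(4\alpha_S)$. By Equations 3 and 4 and $|F_S|\le1$,

$$\sum_Sx_Sw_S\Delta_S=\int\Big\langle\sum_Sx_SF_S\tilde e_S,\ \nu-\nu_\bullet\Big\rangle_Q\le12\varepsilon\|x\|_2.$$

Choosing $x_S=w_S\Delta_S$ proves Equation 1. For Equation 2, take $\alpha_S=2\sigma_S$, so that $\pi_S\ge1/2$ by Markov's inequality. ■

### B. Building Weights along the Search Tree

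Fix a nonempty subfamily $C'\subseteq C$, and write $S_i=1$ if $i\in S$ and $S_i=0$ otherwise. Among the members of $C'$ that agree with $S$ on items $1,\dots,i-1$, let $p_i=p_i(S)$ be the fraction that contain $i$. For uniform $S\in C'$, the chain rule gives

$$\ln|C'|=\sum_i\mathbb E\,H(p_i),\qquad \mathbb E|S|=\sum_i\mathbb E\,p_i. \tag{5}$$

When $C'=C$, deleting $i$ maps the members that contain it injectively to those that do not. Thus $p_i\le1/2$. Since $H(p)\ge2p\ln2$ on $[0,1/2]$, it follows that $\mu\le\frac12\log_2k$.

For one item, let $\chi(t_i)=(t_i-q)/\sqrt{q(1-q)}$. A *rule* assigns a number $c=c(p)\ge0$ to each $p\in[0,1]$. It defines the orthonormal pair

$$u_0^p=\frac{1-c\chi}{\sqrt{1+c^2}},\qquad u_1^p=\frac{c+\chi}{\sqrt{1+c^2}},$$

whose correlations with $1$ and $t_i$, respectively, are

$$v_0(p)=\frac1{\sqrt{1+c^2}},\qquad v_1(p)=\frac{cq+\sqrt{q(1-q)}}{\sqrt{1+c^2}}.$$

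Set $w_S=\prod_iv_{S_i}(p_i(S))$ for $S\in C'$, and $w_S=0$ otherwise.

*Lemma 2 (Tree Weights):* These weights are $q$-feasible. For uniform $S\in C'$,

$$\mathbb E\ln(|C'|w_S^2)=\sum_i\mathbb E\,J(p_i),$$

where $J(p)=H(p)+(1-p)\ln v_0(p)^2+p\ln v_1(p)^2$.

*Proof:* Let $e_S(t)=\prod_iu_{S_i}^{p_i(S)}(t_i)$. By independence, $e_S$ has norm one and $\langle e_S,I_S\rangle=w_S$. If $S$ and $S'$ first differ at item $i$, then $p_i(S)=p_i(S')$. Their $i$-th factors are therefore orthogonal, and so are $e_S$ and $e_{S'}$. The identity follows by conditioning on $S_1,\dots,S_{i-1}$ and applying Equation 5. ■

The ordinary Fourier basis is the case $q=1/2$, $c=0$. It gives only $\mathrm{GM}(\sigma)=\Omega(2^{-\mu}\sqrt k/\varepsilon)$, which is the trivial bound $\Omega(1/\varepsilon)$ for a single MFI. Next we choose better rules.

## IV. MAIN LOWER BOUNDS

### A. Families of Given Size and Mean Length

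Let $R(x)=H(x)/x$, which decreases from $\infty$ to $2\ln2$ on $(0,1/2]$. As $\mu\le\frac12\log_2k$, there is a unique $\rho\in(0,1/2]$ with $R(\rho)=(\ln k)/\mu$. We call it the *density* of $C$, and define

$$\kappa(\rho)=\frac{G(\rho)}{2H(\rho)}.$$

We have $\kappa(1/2)=\kappa_0$, and $\kappa(\rho)\to1/2$ as $\rho\to0$. With $\lambda^*=\mu/\rho$, the quantities $k=e^{\lambda^*H(\rho)}$ and $k^{2\kappa(\rho)}=e^{\lambda^*G(\rho)}$ are the entropy approximations of $\binom{\lambda^*}{\mu}$ and $4^{-\mu}\binom{\lambda^*+\mu}{\mu}$ used in Section I.

Take $q=(1+\rho)/2$ and $c(p)=p/\sqrt{1-\rho^2}$. Writing $b=1-\rho^2+p^2$, we obtain

$$v_0^2=\frac{1-\rho^2}{b},\qquad v_1^2=\frac{(1+\rho)^2(1-\rho+p)^2}{4b}.$$

Let $J_\rho$ be the resulting function in Lemma 2. Substitution shows that $J_p(p)=G(p)$. The rotation can adapt to each node, but $q$ is fixed for the whole tree. The next lemma shows that this is enough, however unevenly the family branches.

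*Lemma 3 (One-Item Inequality):* Let $a(\rho)=-\ln(1+\rho)/\ln(1-\rho)$. For $0\le p\le1/2$ and $0<\rho\le1/2$,

$$J_\rho(p)\ge a(\rho)\big(H(p)-pR(\rho)\big)+p\,\frac{G(\rho)}{\rho}.$$

*Proof:* Both sides vanish at $p=0$. Fix $p>0$, and let

$$f(\rho)=\frac{J_\rho(p)}p-a(\rho)\big(R(p)-R(\rho)\big)-\frac{G(\rho)}\rho.$$

Since $f(p)=0$, it suffices to show that $(\rho-p)f'(\rho)\ge0$.

Put $s=p+\rho\le1$ and $B(x)=-\ln(1-x)$. Differentiation gives $R'(x)=-B(x)/x^2$ and $(G(x)/x)'=-\ln(1+x)/x^2=a(x)R'(x)$. It also gives

$$\frac1p\frac{\partial J_\rho(p)}{\partial\rho}=\frac2{1-\rho^2}-\frac2{1-\rho+p}-\frac{2\rho p}{(1-\rho^2)b}=-2(\rho-p)N,$$

where

$$N=\frac1b\Big(\frac{1-s}{1-\rho+p}+\frac p{1-\rho^2}\Big).$$

Let $\Lambda$ be the mean of $B(x)/x^2$ over the interval between $p$ and $\rho$. Then

$$f'(\rho)=(\rho-p)\big(-a'(\rho)\Lambda-2N\big). \tag{6}$$

We bound the three quantities in the last factor. First, $B(x)/x^2\ge1/x+1/2$, so convexity gives

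$$\Lambda\ge\frac2s+\frac12. \tag{7}$$

Second,

$$-a'(\rho)=\frac{(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)}{(1-\rho^2)B(\rho)^2}\ge\frac1{1+\rho}. \tag{8}$$

Here the numerator is at least $\rho^2$ by its Taylor series, and $B(\rho)^2\le4\sinh^2(B(\rho)/2)=\rho^2/(1-\rho)$.

Third, using $1-\rho+p\ge1-\rho$ and $b=1+s^2-2\rho s$,

$$(1+\rho)N\le\frac{1-\rho s}{1-\rho}\cdot\frac1{1+s^2-2\rho s}\le\frac{2-s}{1-s+s^2}\le\frac1s+\frac14. \tag{9}$$

The middle step holds because, for fixed $s\le1$, both factors are nondecreasing in $\rho\le1/2$. The last step is equivalent to $s^3+7s^2-11s+4\ge0$. By the tangent bound $s^3\ge\frac43s-\frac{16}{27}$, this cubic is at least $7s^2-\frac{29}3s+\frac{92}{27}$, whose discriminant is $-53/27$.

Equations 7–9 show that the last factor in Equation 6 is nonnegative. ■

*Theorem 1 (Lower Bound by Size and Length):* Let $\varepsilon\le1$ and $\delta\le\varepsilon/k$. Let $C$ be any downward-closed family of $k\ge2$ itemsets, and let $\rho$ be its density. Under $\mathcal D_{(1+\rho)/2}$, every $(\varepsilon,\delta)$-private publisher satisfies

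$$\mathrm{GM}(\sigma)\ge\frac{k^{\kappa(\rho)}}{200\,\varepsilon}.$$

*Proof:* Apply Lemmas 2 and 3 with $C'=C$, and then Equation 5:

$$\mathbb E\ln(kw_S^2)\ge a(\rho)\big(\ln k-\mu R(\rho)\big)+\mu\,\frac{G(\rho)}\rho=2\kappa(\rho)\ln k.$$

By Equation 2 and the AM–GM inequality,

$$(200\varepsilon)^2\ge\frac{\mathrm{GM}(kw^2)}{\mathrm{GM}(\sigma)^2}\ge\frac{k^{2\kappa(\rho)}}{\mathrm{GM}(\sigma)^2}.\qquad■$$

### B. Bounds in Terms of Size Alone

*Theorem 2 (Universal Lower Bounds):* Let $\varepsilon\le1$ and $\delta\le\varepsilon/k$. For every downward-closed family of $k\ge2$ itemsets and every $(\varepsilon,\delta)$-private publisher, the following hold.

(a) Under $\mathcal D_{3/4}$, $\mathrm{GM}(\sigma)\ge k^{\kappa_0}/(200\varepsilon)$. Moreover, for large $k$, the expected fraction of itemsets whose error is at most some threshold $k^{\kappa_0}e^{-O(\sqrt{\log k\log\log k})}/\varepsilon$ does not exceed $2/\ln k$. The threshold depends only on $k$ and $\varepsilon$.

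(b) Under $\mathcal D_{(1+1/\sqrt5)/2}$, $\mathrm{RMS}(\sigma)\ge k^{\kappa_2}/(200\varepsilon)$.

(c) Under $\mathcal D_{2/3}$, $\max_S\sigma_S\ge k^{\kappa_\infty}/(200\varepsilon)$.

*Proof:* (a) We have $G(1/2)=2\kappa_0\ln2$ and $a(1/2)=\log_2(3/2)>2\kappa_0$. Since $H(p)\ge2p\ln2$, Lemma 3 gives

$$J_{1/2}(p)\ge2\kappa_0H(p)\qquad(0\le p\le1/2). \tag{10}$$

The bound on the geometric mean follows as in Theorem 1.

For the second claim, fix $\eta\in(0,1)$ and a common tolerance $\alpha\ge1$. Let $C'=\{S:\pi_S\ge\eta\}$, and suppose that $|C'|\ge\eta k$. This family need not be downward closed, so its fractions $p_i$ may exceed $1/2$.

Use the rule for $\rho=1/2$, extended by $c(p)=c(1/2)$ for $p>1/2$. On $[1/2,1]$, the function $J-2\kappa_0H$ is concave, with endpoint values $0$ and $\ln(9/16)>-1$. Together with Equation 10, this gives

$$J(p)\ge2\kappa_0H(p)-2(p-\tfrac12)_+\qquad(0\le p\le1).$$

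The relative entropy of the uniform law on $C'$ with respect to that on $C$ is at most $\ln(1/\eta)$. The branching fractions of $C$ are at most $1/2$. Hence the chain rule and Pinsker's inequality give $\sum_i\mathbb E(p_i-\frac12)_+^2\le\frac12\ln(1/\eta)$. The expected number of indices with $p_i>1/2$ is at most $2\mathbb E|S|\le2\log_2k$. By Cauchy–Schwarz,

$$\sum_i\mathbb E(p_i-\tfrac12)_+\le\xi:=\sqrt{\log_2k\cdot\ln(1/\eta)}.$$

Lemma 2 and AM–GM now give $\sum_Sw_S^2\ge(\eta k)^{2\kappa_0}e^{-2\xi}$. Equation 1 then forces

$$\alpha\ge\frac{\eta(\eta k)^{\kappa_0}e^{-\xi}}{48\varepsilon}.$$

Take $\eta=1/\ln k$, and let $\alpha$ be half of the right-hand side, which exceeds $1$ for large $k$. Then $|C'|<\eta k$, so the mean of $\pi_S$ is at most $2\eta$.

(b) and (c). Take $C'=C$. Suppose that, for some $r>0$ and $\beta\in(0,1)$, the rule satisfies

$$v_0(p)^r(1-p)^\beta+v_1(p)^rp^\beta\ge1\qquad(0\le p\le1/2). \tag{11}$$

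Consider a node of the search tree with $n$ members below it. By induction from the leaves, the products of their remaining factors $v^r$ sum to at least $n^\beta$. Thus $\sum_Sw_S^r\ge k^\beta$.

We use $c(p)=0$ for $p\le1/5$ and $c(p)=c_1$ for $p>1/5$, with the following parameters.

| Part | $q$ | $r$ | $2^\beta$ | $c_1$ | $(v_0^r,v_1^r)$ at $c=0$ | $(v_0^r,v_1^r)$ at $c=c_1$ |
|---|---|---|---|---|---|---|
| (b) | $(1+1/\sqrt5)/2$ | 1 | $\varphi$ | $1/2$ | $(1,\ 1/\sqrt5)$ | $(2/\sqrt5,\ q)$ |
| (c) | $2/3$ | 2 | $4/3$ | $1/\sqrt8$ | $(1,\ 2/9)$ | $(8/9,\ 4/9)$ |

For fixed $c$, the left side of Equation 11 is concave in $p$, so only the endpoints need checking. It equals $1$ at $p=0$ with $c=0$, and at $p=1/2$ with $c=c_1$. At $p=1/5$:

- In (b), $0.8^\beta>0.8564$ and $0.2^\beta>0.3271$, and both choices of $c$ give more than $1.002$.
- In (c), $0.8^\beta>0.911$ and $0.2^\beta>0.512$, and both choices give more than $1.02$.

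Hence Equation 11 holds. In (b), Cauchy–Schwarz and Equation 2 give $k^{\log_2\varphi}\le\sum_Sw_S\le200\varepsilon\sqrt k\,\mathrm{RMS}(\sigma)$. In (c), Equation 2 gives $k^{2\kappa_\infty}\le\sum_Sw_S^2\le(200\varepsilon\max_S\sigma_S)^2$. ■

### C. Candidate Filtering

PrivSuper also uses its noisy supports to discard candidates. For small budgets, withholding the numbers and merely comparing them with a threshold does not avoid the lower bound.

*Corollary 1 (Filtering):* Let $C$ be any downward-closed family with $k$ sufficiently large, and let $\varepsilon\le(\ln k)^{-4}$. Suppose that an $\varepsilon$-private algorithm, given any threshold $\tau$ and any database, labels each nonempty $S\in C$ as frequent or infrequent. Suppose also that each label is correct with probability at least $2/3$ whenever $|\theta_S-\tau|\ge\alpha$. Then

$$\alpha=\Omega\big(k^{\kappa_\infty}/(\varepsilon\log^3k)\big).$$

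*Proof:* We build a publisher. LM estimates $\theta_\emptyset$ with error $O(1/\varepsilon)$. A second use of LM places all supports, with high probability, in intervals of length $O(k\log k/\varepsilon)$.

Fix a length $j\ge1$ and integers $y_S$ for the members of that length. Put $\tau=\max_Sy_S$, and add $\tau-y_S$ copies of each such $S$ to the database. None of these itemsets contains another, so the new support of $S$ exceeds $\tau$ by $\theta_S-y_S$. A majority over $O(\log k)$ runs thus compares all $\theta_S$ with $y_S$, up to margin $\alpha$, with failure probability at most $k^{-2}$.

Apply $O(\log k)$ bisection steps to each of the at most $\log_2k$ lengths. The resulting publisher has budget $\varepsilon'=O(\varepsilon\log^3k)\le1$. Each estimate has error at most $\alpha+O(1/\varepsilon)$ with probability at least $1/2$. Equation 1, with the weights of Theorem 2(c), gives $\alpha+O(1/\varepsilon)\ge k^{\kappa_\infty}/(96\varepsilon')$. ■

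## V. A MATCHING MECHANISM

Following [5], let $\psi_U(t)=\prod_{i\in U}(2t_i-1)$ and $y_U=\sum_{t\in D}\psi_U(t)$. Then

$$\theta_S=2^{-|S|}\sum_{U\subseteq S}y_U. \tag{12}$$

For $j=0,\dots,m$, let $K_j$ be the convex hull of the vectors $\pm(\psi_U(t))_{|U|=j}$ over all transactions $t$. Let $\mathbb B$ be the Euclidean unit ball of the same dimension, and put

$$\omega=\sqrt{2(\lambda+1)\ln2},\qquad K_j'=\mathrm{conv}(K_j\cup2\omega\mathbb B).$$

The mechanism releases $(y_U)_{|U|=j}$ by the $K_j'$-norm mechanism with budget $\varepsilon/(m+1)$, independently for each $j$, and then applies Equation 12. We make no claim about its running time.

*Theorem 3 (Upper Bound):* This mechanism is $\varepsilon$-private and unbiased. On every database, its variance for an itemset of length $s\le m$ is

$$O\Big(\frac{\lambda m^2}{\varepsilon^2}\Big)\cdot V(s),\qquad\text{where }\ V(s)=4^{-s}\binom{\lambda+s}{s}.$$

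*Proof:* Privacy follows by composition. Fix $j$ and put $n=\binom\lambda j$. Urysohn's inequality [17] states that a convex body $L\subset\mathbb R^n$ has volume at most $W(L)^n\,\mathrm{vol}(\mathbb B)$, where $W(L)=\mathbb E\max_{x\in L}\langle x,v\rangle$ for a uniform unit vector $v$. The body $K_j$ has at most $2^{\lambda+1}$ vertices, each of norm $\sqrt n$. The subgaussian maximal inequality therefore gives $W(K_j)\le\omega$.

The body $K_j'$ is covered by the sets

$$L_i=\Big(1-\frac in\Big)2\omega\mathbb B+\frac{i+1}nK_j,\qquad 0\le i<n.$$

We have $W(L_i)\le2\omega\big(1-\frac{i-1}{2n}\big)$, so $\mathrm{vol}(L_i)\le e^{-(i-1)/2}\,\mathrm{vol}(K_j')$. Points of $L_i$ have norm at most $2\omega+i+1$. Summing over $i$, a uniform point of $K_j'$ has expected squared norm $O(\lambda)$. The noise at level $j$ thus has expected squared norm $O(n^2\lambda m^2/\varepsilon^2)$.

The body $K_j'$ is invariant under negation, under permuting items, and under negating all coordinates $U$ that contain a given item. Hence the noise coordinates are centered, uncorrelated and of equal variance $O(n\lambda m^2/\varepsilon^2)$. The claim follows from Equation 12 and the identity $\sum_j\binom sj\binom\lambda j=\binom{\lambda+s}s$. ■

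*Corollary 2 (Sharpness):* Let $\varepsilon\le1$. The following hold under every distribution over databases.

(a) Fix $\rho\in(0,1/2]$, and let $C_\rho$ consist of all itemsets of length at most $\rho\lambda$. As $\lambda\to\infty$, its density tends to $\rho$, and the mechanism achieves $\mathrm{GM}(\sigma)\le k^{\kappa(\rho)+o(1)}/\varepsilon$.

(b) On the subsets of a single itemset, the mechanism matches the bounds of Theorem 2 on the geometric mean, the root mean square and the maximum, each within a factor $O(\log^{3/2}k)$.

*Proof:* Since $V(s)\ge1/(2s+1)$, Theorem 3 gives $\sigma_S=O(m\sqrt{\lambda V(|S|)}/\varepsilon)$. For every $x\in(0,1)$, the binomial theorem gives

$$V(s)\le(4x)^{-s}(1-x)^{-\lambda}.$$

In (a), $\ln k=\lambda H(\rho)+o(\lambda)$ and $\mu=\rho\lambda+o(\lambda)$. Taking $x=\rho/(1+\rho)$ bounds the geometric mean of $V$ by $e^{\lambda G(\rho)+o(\lambda)}$.

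In (b), $k=2^\lambda$. The choices $x=1/3$, $x=(\sqrt5-1)/4$ and $x=1/4$ bound the geometric mean, arithmetic mean and maximum of $V$ by $(3\sqrt3/4)^\lambda$, $(\varphi^2/2)^\lambda$ and $(4/3)^\lambda$, respectively. These equal $k^{2\kappa_0}$, $k^{2\kappa_2}$ and $k^{2\kappa_\infty}$. ■

## VI. COMPARISON WITH PRIVSUPER

PrivSuper merges its MFIs into tables $T_1,\dots,T_\ell$, adds Laplace noise of scale $\ell/\varepsilon$ to every cell, and averages the resulting estimates with inverse-variance weights [1, Section V-C]. We grant it the whole budget and the empty cell of each table. Its standard deviation $d_S$ then satisfies

$$\frac1{d_S^2}=\frac{\varepsilon^2}{2\ell^2}\sum_{i:\,S\subseteq T_i}2^{|S|-|T_i|}. \tag{13}$$

### A. A Single MFI

Here there is one table, and $d_S^2=2^{\lambda-|S|+1}/\varepsilon^2$. Table II lists the resulting exponents of $k$. PrivSuper can be improved by a polynomial factor under each measure. No mechanism can improve on the last column, for this or any other answer.

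TABLE II: Error exponents on a single MFI (rounded)

| Measure | PrivSuper | Optimal |
|---|---|---|
| Geometric mean | 0.2500 | 0.1887 |
| Root mean square | 0.2925 | 0.1942 |
| Maximum | 0.5000 | 0.2075 |

### B. Many MFIs

PrivSuper chooses its tables greedily. The next bound shows that a better merging heuristic cannot close the gap.

*Proposition 1:* Let $1-1/\sqrt2\le x<1$ and $y=\sqrt2(1-x)$. For every choice of tables covering $C$,

$$\mathrm{GM}(d)\ge\sqrt2\,k\,x^\mu y^{\lambda-\mu}/\varepsilon.$$

*Proof:* Take square roots in Equation 13 and use subadditivity. Since $y\le1$ and $x+y/\sqrt2=1$,

$$\sum_{S\in C}\frac{x^{|S|}y^{\lambda-|S|}}{d_S}\le\frac{\varepsilon}{\sqrt2\,\ell}\sum_{i=1}^{\ell}y^{\lambda-|T_i|}\Big(x+\frac y{\sqrt2}\Big)^{|T_i|}\le\frac\varepsilon{\sqrt2}.$$

The claim follows by AM–GM. ■

Table III applies this bound to $C_\rho$ with $x=\max\{\rho,1-1/\sqrt2\}$. As the itemsets become shorter, PrivSuper's exponent approaches at least twice the optimal one.

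TABLE III: Exponents of the geometric mean error on $C_\rho$ (rounded)

| $\rho$ | $\mu/\log_2k$ | Lower bound for any merging | Optimal, $\kappa(\rho)$ |
|---|---|---|---|
| 0.5 | 0.500 | 0.250 | 0.189 |
| 0.25 | 0.308 | 0.454 | 0.248 |
| 0.1 | 0.213 | 0.622 | 0.302 |
| 0.01 | 0.124 | 0.781 | 0.377 |
| $\to0$ | $\to0$ | $\to1$ | $\to1/2$ |

## VII. CONCLUSION

The superset-first approach can name $k$ itemsets with logarithmically many private decisions, but no downward-closed answer admits a comparable saving on their supports. We determined the smallest error exponents over all answers, both in terms of $k$ alone and, for the geometric mean, at every fixed ratio of mean length to $\log k$. A purely private mechanism attains these exponents, and allowing $\delta\le\varepsilon/k$ does not lower them.

The bounds are tight for the easiest families; others can be harder. Their content is also asymptotic, and the constants are too loose to predict behavior at the values $k\le150$ tested in [1]. Removing the remaining logarithmic factors and finding a practical mechanism with the optimal exponents are left open.
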